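\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\endpf{\hbox{\vrule height1.5ex width.5em}}
\def\R{{\bf R}}
\def\U{{\bf U}}
\begin{document}
\title{Finite dimensional controllers restoring the periodicity of a
parabolic system under large perturbations of the potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} A perturbation of the potential can destroy the periodic
solutions of a parabolic equation in a bounded domain of $\R^N$. Lei showed
that, for small perturbations, a unique control from a fixed $K$-dimensional
space restores periodicity and keeps the first $K$ Fourier coefficients of
the initial state. The case of large perturbations was left open. We prove
the same conclusion for perturbations of any prescribed size $M$ in
$L^\infty(0,T;L^q)$, $q>\max\{1,N/2\}$, by switching the controllers on in a
fixed order. For bounded perturbations $K=O(M^{3N/4})$ suffices. This order
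is optimal for the Laplacian on every bounded $C^2$ domain with $N\ge2$. We
also show that time independent controls fail when $N\ge 2$. For Lipschitz
leading coefficients and $q>\max\{N,2\}$, we obtain an existence result with
localized controls.

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded domain and let $T>0$. Put
$Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We study the
equation
\[
\begin{cases}
y_t+L_0y+e(x,t)y=f(x,t)&\text{in }Q,\\
y=0&\text{on }\Sigma,
\end{cases}
\tag{1.1}
\]
where $L_0y=-\sum_{i,j=1}^N\partial_j(a^{ij}(x)\partial_iy)+c(x)y$. All
functions are real valued. Our standing assumptions are:
\medskip

\noindent(I): $a^{ij}=a^{ji}\in L^\infty(\Omega)$, the matrix $(a^{ij})$ is
uniformly positive definite, and $c\in L^\infty(\Omega)$;

\noindent(II): $f\in L^2(Q)$ and $e\in L^\infty(0,T;L^q(\Omega))$ with
$\max\{1,N/2\}<q\le\infty$.
\medskip

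We write $\|e\|_{\infty,q}$ for the norm of $e$; for $q=\infty$ this is the
norm of $L^\infty(Q)$. We set
\[
\sigma=\frac N{2q}\in[0,1).
\]
Solutions are weak solutions in
$C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$, and $y$ is called periodic
if $y(0)=y(T)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$
and $\langle\cdot,\cdot\rangle$. Let $\lambda_1\le\lambda_2\le\cdots$ be the
Dirichlet eigenvalues of $L_0$, which need not be positive. Let $\{X_j\}$ be
a corresponding orthonormal basis of eigenfunctions, and write
$v_j=\langle v,X_j\rangle$.

Suppose that (1.1) with $e\equiv0$ has a periodic solution $y_0$. The
perturbation $e$, called a perturbation in the system conductivity in
\cite{Lei}, may leave (1.1) without any periodic solution. Given an integer
$K$ and a subspace $\U\subset L^2(Q)$, one therefore looks for a pair $(u,y)$
with $u\in\U$ and
\[
\begin{cases}
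y_t+L_0y+ey=f+u&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
\langle y(0),X_j\rangle=a_j:=\langle y_0(0),X_j\rangle&\text{for }j\le K,\\
y(0)=y(T)&\text{in }\Omega.
\end{cases}
\tag{1.2}
\]
Both $K$ and $\U$ must be chosen before $e$ and $f$ are known. We write
$\vec a=(a_1,\dots,a_K)$.

Building on \cite{Lei0}, Lei \cite[Theorem 1.1]{Lei} proved that (1.2) has a
unique solution pair for a suitable $K$ and
$\U={\rm span}\{X_1,\dots,X_K\}$, provided that $\|e\|_{\infty,q}$ is small.
There $\partial\Omega$ is $C^2$, the $a^{ij}$ are Lipschitz and
$q>\max\{N,2\}$. The same paper asks whether a result of this kind is true
for large perturbations. We show that it is, if each controller $X_j$ acts
only during a time window determined by $\lambda_j$.
\medskip

{\bf Definition 1.1.} {\it Let $b=2+2T|\lambda_1|$. For an integer $n\ge1$ put
\[
h=Tn^{-\frac{2-\sigma}{1-\sigma}},\qquad \gamma=\frac bh,\qquad
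t_m=T-(n-m)h\quad(0\le m\le n),
\]
and $J_m=(t_{m-1},t_m)$ for $1\le m\le n$. Let $K_n$ be the number of indices
$j$ with $\lambda_j-\lambda_1<n\gamma$. For $j\le K_n$, let $m(j)$ be the
integer $m$ with $(m-1)\gamma\le\lambda_j-\lambda_1<m\gamma$. The space of
switched controllers is the $K_n$-dimensional space
\[
\U_n={\rm span}\{\chi_{J_{m(j)}}(t)X_j(x):\ 1\le j\le K_n\}.
\]}

Here $\chi$ denotes a characteristic function. Our main result is the
following.
\bigskip

{\bf Theorem 1.1.} {\it Assume (I) and (II), and let $y_0$ be a periodic
solution of (1.1) with $e\equiv0$. There are constants $\varepsilon,C>0$,
depending only on $L_0,\Omega,N,q,T$, with the following property. If
$n\ge1$ is any integer and
\[
\|e\|_{\infty,q}\le\varepsilon\,n^{2(1-\sigma)},
\tag{1.3}
\]
then (1.2), with $K=K_n$ and $\U=\U_n$, has exactly one solution pair
$(u,y)$. It satisfies
\[
\begin{split}
\|u\|^2_{L^2(Q)}+\sup_{t\in[0,T]}\|(y-y_0)(t)\|^2
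&+\int_0^T\|\nabla(y-y_0)\|^2dt\\
&\le\exp(Cn^2)\,\|e\|^2_{\infty,q}\big(|\vec a|^2+\|f\|^2_{L^2(Q)}\big).
\end{split}
\tag{1.4}
\]
In particular, for every $M\ge1$ a single space $\U_n$ serves all
perturbations with $\|e\|_{\infty,q}\le M$, and its dimension satisfies
\[
K_n\le CM^{\frac{N(3-2\sigma)}{4(1-\sigma)^2}}.
\tag{1.5}
\]
For $q=\infty$ this reads $K_n\le CM^{3N/4}$.}
\bigskip

For $n=1$ the only window is $(0,T)$, so $\U_1$ consists of time independent
controls. This case is Lei's theorem, under weaker assumptions on $\Omega$,
$a^{ij}$ and $q$. The next theorem shows that no other choice of controllers
can lower the exponent $3N/4$.
\bigskip

{\bf Theorem 1.2.} {\it Let $N\ge2$, let $\partial\Omega$ be $C^2$, and let
$L_0=-\Delta$. There are $c_0,M_0>0$, depending only on $\Omega$ and $T$,
such that for every $M\ge M_0$ there are a perturbation $e$ with
$\|e\|_{L^\infty(Q)}\le M$ and a periodic solution $w\not\equiv0$ of (1.1)
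with $f=0$ satisfying
\[
\langle w(0),X_j\rangle=0\qquad\text{for all }j\le c_0M^{3N/4}.
\]
For this $e$ and any $K\le c_0M^{3N/4}$, a solution of (1.2) is never unique,
whatever the space $\U\subset L^2(Q)$. If moreover $\dim\U\le K$, then (1.2)
has no solution for some $f$.}
\bigskip

In the setting of Theorem 1.2, the least $K$ for which some space $\U$ makes
(1.2) uniquely solvable for all $\|e\|_{L^\infty(Q)}\le M$ is thus of exact
order $M^{3N/4}$. This is much larger than the number of eigenvalues below
$M$, which is of order $M^{N/2}$.

The time dependence of the controllers cannot be removed either, even if one
allows infinitely many of them and drops the condition on $y(0)$.
\bigskip

{\bf Theorem 1.3.} {\it Assume (I) and let $N\ge2$. There are
$e\in L^\infty(Q)$ and $f\in L^2(Q)$ such that the unperturbed equation has a
periodic solution, while
\[
y_t+L_0y+ey=f+u(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,
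\]
has no periodic solution for any $u\in L^2(\Omega)$.}
\bigskip

Finally we consider controls supported in $\omega\times E$, where
$\omega\subset\Omega$ is open and nonempty and $E\subset[0,T]$ has positive
measure. Small perturbations are treated in \cite[Theorem 1.2]{Lei}. Put
\[
{\bf V}_l={\rm span}\{\chi_\omega(x)\chi_E(t)\,t^{i-1}X_j(x):\ 1\le i,j\le l\}.
\]

{\bf Theorem 1.4.} {\it In the setting of Theorem 1.1, assume also that the
$a^{ij}$ are Lipschitz and that $q>\max\{N,2\}$. For every $n\ge1$ there are
an integer $l$ and a constant $C'$, depending only on
$L_0,\Omega,N,q,T,n,\omega,E$, with the following property. Whenever (1.3)
holds, there is $u\in{\bf V}_l$ for which (1.2), with $K=K_n$, has exactly
one solution $y$, and (1.4) holds with $C'$ in place of $\exp(Cn^2)$.}
\bigskip

In Theorem 1.4 we have no explicit bound on $l$, and we do not claim that $u$
is unique. We also do not claim that (1.5) is optimal outside the setting of
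Theorem 1.2, in particular for $N=1$ or $q<\infty$.

The closest later work that we know concerns feedback stabilization. Wang and
Xu \cite{WX} and Badra, Mitra, Ramaswamy and Raymond \cite{BMRR} stabilize a
given periodic system by finitely many actuators adapted to that system.
Barbu, Rodrigues and Shirikyan \cite{BRS} and Phan and Rodrigues \cite{PR}
use actuators whose number depends on the size of the coefficients. In these
works the amplitudes are functions of time, so the controls range over an
infinite dimensional subspace of $L^2(Q)$. In Theorem 1.1 there are only $K$
real parameters, one for each prescribed Fourier coefficient.

Several ideas below have earlier sources. Acting on increasing frequency
ranges in successive time intervals goes back to Lebeau and Robbiano
\cite{LR}. Convex weights in time are a classical tool for backward
uniqueness \cite{LM}. Solutions that climb through the spectrum under a
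bounded potential originate with Meshkov \cite{Me}. See \cite{KX} for a
recent parabolic example with a complex potential on a torus, and \cite{DZZ}
for the use of such examples in control theory. Theorem 1.2 needs a real,
periodic example in a given domain. We build it with an additive control,
which we then divide by the state, a familiar device in bilinear control
\cite{Kh}. The reduction to finitely many controls by compactness in Theorem
1.4 is in the spirit of \cite{BRS}.

Section 2 contains the proof of Theorem 1.1. The examples proving Theorems
1.2 and 1.3 are constructed in Section 3. Theorem 1.4 is proved in Section 4.

\section{Large perturbation}

In this section $C$ denotes constants depending only on $L_0,\Omega,N,q,T$.
In particular they do not depend on $n$. Write $K=K_n$. We solve
\[
\begin{cases}
v_t+L_0v+ev=g+u\ \text{ in }Q,\qquad v=0\ \text{ on }\Sigma,\\
v(0)=v(T),\qquad v_j(0)=0\ \text{ for }j\le K,\qquad u\in\U_n,
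\end{cases}
\tag{2.1}
\]
for $g\in L^2(0,T;H^{-1}(\Omega))$. We use norms in which the solution
operator for $e=0$ is bounded uniformly in $n$, while multiplication by $e$
becomes small as $n$ grows.

Put $\nu_j=\lambda_j-\lambda_1$, $\mu=n^2/T$ and $J_0=(0,t_0)$. Then
\[
\gamma=b\mu\,n^{\sigma/(1-\sigma)}\ge2\mu,\qquad\gamma h=b.
\tag{2.2}
\]
The norm $\|\zeta\|_1=(\sum_j(1+\nu_j)\zeta_j^2)^{1/2}$ is equivalent to that
of $H^1_0(\Omega)$. Define a continuous, piecewise linear function $\varphi$
by $\varphi(0)=0$ and
\[
\varphi'=\lambda_1-\mu\ \text{ on }J_0,\qquad
\varphi'=\lambda_1+(m-\tfrac12)\gamma\ \text{ on }J_m\quad(1\le m\le n).
\]
Since $\sum_{m=1}^n(m-\frac12)\gamma h=bn^2/2$, the choice of $b$ gives
\[
\varphi(T)\ge-|\lambda_1|T-n^2+\tfrac12bn^2\ge0,\qquad|\varphi|\le bn^2.
\tag{2.3}
\]
Let $d_j(t)=\lambda_j-\varphi'(t)$, and set
\[
p_j=\nu_j+\mu\ \text{ on }J_0,\qquad
p_j=\max\{|d_j|,\gamma/2\}\ \text{ on }(t_0,T).
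\]
If $j>K$, then $d_j=p_j$ on $(0,T)$. If $j\le K$ and $m=m(j)$, then
\[
d_j=p_j\ \text{ on }(0,t_{m-1}),\qquad
|d_j|\le p_j=\frac\gamma2\ \text{ on }J_m,\qquad
d_j=-p_j\ \text{ on }(t_m,T).
\tag{2.4}
\]
We have $1/T\le p_j\le\nu_j+n\gamma$ everywhere, and
$\nu_j\le p_j+n\gamma\le3np_j$ on $(t_0,T)$. Hence
\[
1+\nu_j\le(T+1)p_j\ \text{ on }J_0,\qquad
1+\nu_j\le(T+3n)p_j\ \text{ on }(t_0,T).
\tag{2.5}
\]
It follows that the norms defined by
\[
\|v\|_{\cal X}^2=\int_0^T\exp(2\varphi)\sum_jp_jv_j^2\,dt,\qquad
\|g\|_{\cal Y}^2=\int_0^T\exp(2\varphi)\sum_j\frac{g_j^2}{p_j}\,dt
\]
are equivalent to those of $L^2(0,T;H^1_0)$ and $L^2(0,T;H^{-1})$, with
constants at most $\exp(Cn^2)$.
\medskip

{\bf Lemma 2.1.} {\it For $e=0$ and $g\in L^2(0,T;H^{-1})$, problem (2.1) has
exactly one solution pair, and
\[
\|v\|_{\cal X}\le C\|g\|_{\cal Y},\qquad
\|u\|_{L^2(Q)}\le\exp(Cn^2)\|g\|_{\cal Y}.
\]}

{\it Proof of Lemma 2.1:} Write $u=\sum_{j\le K}u_j\chi_{J_{m(j)}}X_j$ with
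$u_j\in\R$. The problem splits into scalar equations. If $j>K$, then
$\lambda_j\ge\lambda_1+b/T>0$, so $v_j'+\lambda_jv_j=g_j$ has exactly one
periodic solution. If $j\le K$, exactly one value of $u_j$ makes the solution
of
\[
v_j'+\lambda_jv_j=g_j+u_j\chi_{J_{m(j)}},\qquad v_j(0)=0,
\]
vanish at $T$. This proves uniqueness.

For the estimates, fix $j$ and put $w=\exp(\varphi)v_j$,
$G=\exp(\varphi)g_j$ and $I=\int_0^TG^2/p_j\,dt$. We use
$2|Gw|\le p_jw^2+G^2/p_j$.

If $j>K$, then $w'+p_jw=G$. Multiplying by $2w$ and integrating gives
\[
w(T)^2-w(0)^2+\int_0^Tp_jw^2dt\le I.
\]
Periodicity and (2.3) give $w(T)^2\ge w(0)^2$. Thus $\int_0^Tp_jw^2dt\le I$.

Now let $j\le K$ and $m=m(j)$. Then $w(0)=w(T)=0$, and $w'+d_jw=G$ outside
$J_m$. Multiply by $2w$ on $(0,t_{m-1})$ and by $-2w$ on $(t_m,T)$. By (2.4),
\[
w(t_{m-1})^2+w(t_m)^2+\int_{(0,T)\setminus J_m}p_jw^2dt\le I.
\tag{2.6}
\]
On $J_m$ the function $d_j$ is constant, and
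$\eta(t)=\exp(d_j(t-t_{m-1}))$ lies between $\exp(-b/2)$ and $\exp(b/2)$.
There we have
\[
\eta(t)w(t)=w(t_{m-1})+\int_{t_{m-1}}^t\eta G\,ds+u_jR(t),\qquad
R(t)=\int_{t_{m-1}}^t\eta\exp(\varphi)\,ds.
\tag{2.7}
\]
Also $\int_{J_m}|G|\,dt\le(\gamma hI/2)^{1/2}=(bI/2)^{1/2}$. Taking $t=t_m$
in (2.7) and using (2.6), we get $|u_j|R(t_m)\le C\sqrt I$. Since
$0\le R(t)\le R(t_m)$, (2.7) now gives $|w|\le C\sqrt I$ on $J_m$. Therefore
\[
\int_{J_m}p_jw^2dt\le C\gamma hI\le CI.
\]
Moreover $R(t_m)\ge h\exp(-b/2-bn^2)$, so $hu_j^2\le\exp(Cn^2)I$.

Summing over $j$ yields both estimates. In particular
$v=\sum v_jX_j\in L^2(0,T;H^1_0)$ and $v_t=g+u-L_0v\in L^2(0,T;H^{-1})$.
Hence $v\in C([0,T];L^2)$, and $(u,v)$ solves (2.1). \endpf
\medskip

{\bf Lemma 2.2.} {\it For $v\in L^2(0,T;H^1_0)$,
\[
\|ev\|_{\cal Y}\le Cn^{-2(1-\sigma)}\|e\|_{\infty,q}\|v\|_{\cal X}.
\]}

{\it Proof of Lemma 2.2:} Let $1/q+1/q'=1$. The Gagliardo--Nirenberg
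inequality gives
\[
\|\zeta\|^2_{L^{2q'}}\le C\|\zeta\|^{2(1-\sigma)}\|\zeta\|_1^{2\sigma},
\qquad\zeta\in H^1_0(\Omega).
\tag{2.8}
\]
Fix $t$ and put $|\zeta|_t^2=\sum_jp_j(t)\zeta_j^2$. If $t\in J_0$, then
$\|\zeta\|^2\le\mu^{-1}|\zeta|_t^2$, so by (2.5) the right side of (2.8) is
at most $C\mu^{\sigma-1}|\zeta|_t^2$. If $t>t_0$, then
$\|\zeta\|^2\le2\gamma^{-1}|\zeta|_t^2$, so it is at most
$C\gamma^{\sigma-1}n^\sigma|\zeta|_t^2$. By (2.2),
$\gamma^{\sigma-1}n^\sigma=(b\mu)^{\sigma-1}$. In both cases H\"older's
inequality gives, for almost every $t$,
\[
\Big|\int_\Omega ev\zeta\,dx\Big|
\le C\mu^{\sigma-1}\|e\|_{\infty,q}\,|v(t)|_t\,|\zeta|_t.
\]
The supremum of the left side over $|\zeta|_t\le1$ is
$(\sum_j(ev)_j^2/p_j)^{1/2}$. Square, multiply by $\exp(2\varphi)$ and
integrate. \endpf
\medskip

{\bf Proposition 2.3.} {\it There is $\varepsilon>0$, independent of $n$,
such that under (1.3) problem (2.1) has exactly one solution pair for every
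$g\in L^2(0,T;H^{-1})$. Moreover
\[
\|u\|_{L^2(Q)}+\|v\|_{L^2(0,T;H^1_0)}+\|v_t\|_{L^2(0,T;H^{-1})}
+\sup_t\|v(t)\|\le\exp(Cn^2)\|g\|_{L^2(0,T;H^{-1})}.
\]}

{\it Proof of Proposition 2.3:} Let ${\cal G}:g\mapsto v$ be the operator of
Lemma 2.1. Problem (2.1) is equivalent to $v={\cal G}(g-ev)$, with $u$ the
control that Lemma 2.1 assigns to $g-ev$. By the two lemmas,
$\|{\cal G}(ev)\|_{\cal X}\le C\varepsilon\|v\|_{\cal X}$. Choose
$\varepsilon$ with $C\varepsilon\le1/2$. The contraction principle gives a
unique $v$, with $\|v\|_{\cal X}\le C\|g\|_{\cal Y}$ and hence
$\|g-ev\|_{\cal Y}\le C\|g\|_{\cal Y}$. Lemma 2.1 and the equivalence of
norms bound the first two terms. The equation then bounds $v_t$, and the
bounds on $v$ and $v_t$ control $\sup_t\|v(t)\|$. \endpf
\medskip

{\bf Proof of Theorem 1.1.} The pair $(u,y)$ solves (1.2) if and only if
$(u,y-y_0)$ solves (2.1) with $g=-ey_0$. By (2.8),
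\[
\|ey_0\|_{L^2(0,T;H^{-1})}\le C\|e\|_{\infty,q}\|y_0\|_{L^2(0,T;H^1_0)}.
\]
Let $y_{0,j}=\langle y_0,X_j\rangle$. Periodicity gives
$\lambda_j\int_0^Ty_{0,j}^2dt=\int_0^Tf_jy_{0,j}dt$. Hence
\[
\|y_{0,j}\|_{L^2(0,T)}\le|\lambda_j|^{-1}\|f_j\|_{L^2(0,T)}
\qquad\text{if }\lambda_j\ne0.
\tag{2.9}
\]
If $\lambda_j=0$, then $j\le K$ and
$|y_{0,j}(t)|\le|a_j|+\sqrt T\|f_j\|_{L^2(0,T)}$. Since
$(1+\nu_j)/\lambda_j^2$ is bounded over the nonzero eigenvalues, we obtain
\[
\|ey_0\|^2_{L^2(0,T;H^{-1})}
\le C\|e\|_{\infty,q}^2\big(|\vec a|^2+\|f\|^2_{L^2(Q)}\big).
\tag{2.10}
\]
Proposition 2.3 now gives existence, uniqueness and (1.4).

Finally, comparison with the Laplacian on a cube containing $\Omega$, by the
min-max principle, gives
\[
K_n\le C(n\gamma)^{N/2}\le Cn^{\frac N2\cdot\frac{3-2\sigma}{1-\sigma}}.
\]
Taking the least $n$ with $\varepsilon n^{2(1-\sigma)}\ge M$ yields (1.5).
\endpf

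\section{Two examples}

We first prove Theorem 1.2. Until the end of that proof, $N\ge2$,
$\partial\Omega$ is $C^2$ and $L_0=-\Delta$. Let
$d(x)={\rm dist}(x,\partial\Omega)$, which is $C^2$ in $\overline\Omega$ near
the boundary. Let $S(t)$ be the Dirichlet heat semigroup of $\Omega$, and let
$S_0(t)$ be the heat semigroup of $\R^N$. A measurable set $F\subset\R^N$ is
called $(\rho,R)$-thick if it fills at least the fraction $\rho$ of every
axis-parallel cube of side $R$. We use three known results.
\medskip

\noindent(A) (See \cite[Section 3.1]{Lu}.) For $w\in L^\infty(\Omega)$ and
$0<t\le1$, the function $S(t)w$ is in $C^1(\overline\Omega)$, vanishes on
$\partial\Omega$, and satisfies
\[
\|S(t)w\|_\infty\le\|w\|_\infty,\qquad
\|\nabla S(t)w\|_\infty\le Ct^{-1/2}\|w\|_\infty.
\]

\noindent(B) (See \cite{IMT}.) If $\beta\in C_c^\infty(\R)$, the functions
$\beta(-k^{-2}\Delta)$ of the Dirichlet Laplacian are bounded on
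$L^\infty(\Omega)$ uniformly in $k\ge1$.
\medskip

\noindent(C) (See \cite[Theorem 2.2]{BGST}.) If $F$ is $(\rho,R)$-thick and
$1/4\le\tau\le2$, then
\[
\|S_0(\tau)\phi\|_{L^1(\R^N)}
\le C(N,\rho,R)\int_0^\tau\|S_0(t)\phi\|_{L^1(F)}dt,
\qquad\phi\in L^1(\R^N).
\]

{\bf Lemma 3.1.} {\it Given $\rho,R>0$, there is $C$ such that the following
holds for all large $k$ and all $\tau\in[\frac12k^{-2},4k^{-2}]$. Let
$D\subset\Omega$ contain $\{d<2/k\}$, and let
$F=D\cup(\R^N\setminus\Omega)$ be $(\rho,R/k)$-thick. Then for every
$w^0\in L^\infty(\Omega)$ there is $g$ with
\[
|g|\le Ck^2\|w^0\|_\infty\min\{1,kd\}\,\chi_D
\]
such that the Dirichlet solution of $w_t-\Delta w=g$, $w(0)=w^0$, vanishes at
$t=\tau$.}
\medskip

{\it Proof of Lemma 3.1:} Assume $\|w^0\|_\infty=1$ and put $W(t)=S(t)w^0$.
For $\tau/2\le t\le\tau$, (A) gives $|\nabla W|\le Ck$ and
$|W|\le C\min\{1,kd\}$. Let $W^0$ be $W(\tau/2)$, extended by zero to $\R^N$.
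By (C) and scaling,
\[
\Big|\int_{\R^N}W^0\,S_0(\tau/2)\phi\,dx\Big|
\le Ck^2\int_{\tau/2}^\tau\|S_0(\tau-t)\phi\|_{L^1(F)}dt.
\]
The Hahn--Banach theorem therefore gives $\tilde g$ with
$|\tilde g|\le Ck^2\chi_F$ such that
\[
\tilde w(t)=S_0(t-\tau/2)W^0+\int_{\tau/2}^tS_0(t-s)\tilde g(s)\,ds
\]
vanishes at $t=\tau$. This formula also shows that $|\tilde w|\le C$ and
$|\nabla\tilde w|\le Ck$.

Let $\zeta(x)$ be a fixed smooth function of $kd(x)$, equal to $0$ for
$kd\le1$ and to $1$ for $kd\ge2$. Then $|\nabla\zeta|\le Ck$ and
$|\Delta\zeta|\le Ck^2$. Let $\eta(t)=2-2t/\tau$. Define $w=W$ on
$[0,\tau/2]$, and $w=\zeta\tilde w+(1-\zeta)\eta W$ on $[\tau/2,\tau]$. The
two definitions agree at $\tau/2$, and $w(\tau)=0$. The source
$g=w_t-\Delta w$ vanishes for $t<\tau/2$, and afterwards
\[
g=\zeta\tilde g+(1-\zeta)\eta'W
-2\nabla\zeta\cdot\nabla(\tilde w-\eta W)-(\Delta\zeta)(\tilde w-\eta W).
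\]
Each term vanishes outside $D$. The second is bounded by
$Ck^2\min\{1,kd\}$. The others are bounded by $Ck^2$ and vanish where $kd<1$.
\endpf
\medskip

Next we construct an approximate solution whose wave number rises briefly to
$r^3$, with an error of size $r^4$. Let $B\ge1$, and let $r\ge B$ be large.
Define a $T$-periodic function $k$ by
\[
k(t)=\max\{Br^2,\ r^3-r^5|t|\},\qquad|t|\le T/2.
\]
Then $k(0)=r^3$ and
\[
Br^2\le k\le r^3,\qquad|k'|\le r^5,\qquad
B^2r^4\le\kappa:=\frac1T\int_0^Tk^2dt\le\Big(B^2+\frac2T\Big)r^4.
\tag{3.1}
\]
In this construction the constants $C$ depend on neither $B$ nor $r$.
\medskip

{\bf Lemma 3.2.} {\it There are $\rho,R>0$, depending only on $\Omega$, such
that for large $r$ there is a $T$-periodic Lipschitz function $Z$, with
$Z(\cdot,t)\in C^2(\overline\Omega)$, satisfying:

(a) $|Z_t|+|\Delta Z+k^2Z|\le Cr^4$;

(b) $Z=\sin(k(t)d(x))$ where $d<1/r$;

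(c) for every $t$, the set
$\{x\in\Omega:|Z(x,t)|\ge\frac14\}\cup(\R^N\setminus\Omega)$ is
$(\rho,R/k(t))$-thick.}
\medskip

{\it Proof of Lemma 3.2:} All cutoffs below take values in $[0,1]$. Fix
$\psi\in C_c^\infty((-1,1)^N)$ equal to $1$ on $[-\frac12,\frac12]^N$. Let
$x_\alpha$, $\alpha=1,2,\dots$, be the points of
$r^{-1}{\bf Z}^N\cap\Omega$ with $d(x_\alpha)\ge2\sqrt N/r$, and put
$\psi_\alpha(x)=\psi(r(x-x_\alpha))$. Let $\psi_0$ be a fixed smooth function
of $rd(x)$, equal to $1$ for $rd\le3\sqrt N$ and to $0$ for $rd\ge4\sqrt N$.
At every point of $\Omega$, at least one of these cutoffs equals $1$ and at
most $2^N+1$ are nonzero. Where $d<1/r$, only $\psi_0$ is nonzero.

Since $N\ge2$, we can fix a set $\Theta$ of $3^N+1$ pairwise nonparallel unit
vectors. Let $3s$ be the minimum of $|\theta\pm\theta'|$ over distinct
$\theta,\theta'\in\Theta$ and both signs. Choose $\theta_\alpha\in\Theta$
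successively, subject to two rules. First, $\theta_\alpha$ differs from the
vectors already assigned to the at most $3^N-1$ lattice neighbours of
$x_\alpha$. Second, if the supports of $\psi_\alpha$ and $\psi_0$ meet, then
$|\theta_\alpha\pm\nabla d(x_\alpha)|>s$ for both signs. The second rule
excludes at most one vector, so the choice is possible.

Put $\Phi_0=d$, $\Phi_\alpha=\theta_\alpha\cdot(x-x_\alpha)$ for
$\alpha\ge1$, and
\[
Z(x,t)=\sum_{\alpha\ge0}\psi_\alpha(x)\sin\big(k(t)\Phi_\alpha(x)\big).
\]
Property (b) is clear. On the support of $\psi_\alpha$ we have
$|\Phi_\alpha|\le C/r$, $|\nabla\Phi_\alpha|=1$ and
$|\nabla^2\Phi_\alpha|\le C$. Hence $|Z_t|\le C|k'|/r$ and
$|\Delta Z+k^2Z|\le C(kr+r^2)$. With (3.1), this proves (a).

For (c), fix $t$ and a cube $P$ of side $R/k$. Let $P'$ be the concentric
cube of half the side, with centre $x_*$. If $P'$ meets
$\R^N\setminus\Omega$, then a fixed fraction of $P$ lies outside $\Omega$,
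because $\partial\Omega$ is $C^2$. Otherwise, on $P'$,
\[
Z=\sum_{\alpha:\,\psi_\alpha(x_*)\ne0}\psi_\alpha(x_*)
\sin\big(k\Phi_\alpha(x_*)+k\nabla\Phi_\alpha(x_*)\cdot(x-x_*)\big)
+O\Big(\frac{Rr+R^2}k\Big).
\]
For large $r$, the vectors $\pm\nabla\Phi_\alpha(x_*)$ in this sum are at
distance at least $s/2$ from one another. The mean square of the sum over
$P'$ is therefore $\frac12\sum\psi_\alpha(x_*)^2+O(1/R)$, and
$\sum\psi_\alpha(x_*)^2\ge1$. Fix $R$ large and then take $r$ large, noting
that $k\ge r^2$. The mean of $Z^2$ over $P'$ is then at least $1/4$. Since
$|Z|\le2^N+1$, the set $\{|Z|\ge1/4\}$ fills at least the fraction
$\frac3{16}(2^N+1)^{-2}$ of $P'$. \endpf
\medskip

{\bf Proof of Theorem 1.2.} Put
\[
{\cal P}=\partial_t-\Delta-k(t)^2,\qquad\delta(x,t)=\min\{1,k(t)d(x)\}.
\]
All equations below carry the Dirichlet condition. We shall correct $Z$ to a
periodic function $z$ such that $|{\cal P}z|\le Cr^4|z|$ and $z(0)$ has no
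low modes.
\smallskip

{\it Step 1: short time intervals.} Choose $\vartheta\in[1,2]$ such that
$\int_0^Tk^2dt$ is an integer multiple of $\vartheta$. Define times $s_i$,
$i\in{\bf Z}$, by $s_0=0$ and $\int_{s_i}^{s_{i+1}}k^2dt=\vartheta$. This
partition is $T$-periodic. Write
\[
I_i=[s_i,s_{i+1}],\qquad\tau_i=s_{i+1}-s_i,\qquad k_i=k(s_i).
\]
By (3.1), $\tau_i\le2r^{-4}$, so $k$ varies by at most $2r$ on $I_i$. For
large $r$, the values of $k$ on two consecutive intervals thus differ by a
factor of at most $5/4$. In particular
$\frac12k_i^{-2}\le\tau_i\le4k_i^{-2}$ and $\tau_{-1}\le4k_0^{-2}$.

Let $D_i=\{|Z(\cdot,s_i)|\ge1/4\}\cup\{d<2/k_i\}$. If $B$ is large, then
\[
|Z|\ge\delta/8\qquad\text{on }D_i\times I_i.
\tag{3.2}
\]
On the first part of $D_i$ this holds because $Z$ changes by at most
$Cr^4\tau_i\le CB^{-2}$ during $I_i$. On the second part, $Z=\sin(kd)$ with
$kd\le5/2$.

Multiplication by $\exp(\int_{s_i}^tk^2)$ turns solutions of the heat
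equation into solutions for ${\cal P}$. This factor is bounded on
$I_i\cup I_{i+1}$. We therefore have the following two facts.
\smallskip

(i) Any $w^0\in L^\infty(\Omega)$ at time $s_i$ is steered to $0$ at time
$s_{i+1}$ by an equation ${\cal P}w=g$ with
$|g|\le Ck_i^2\|w^0\|_\infty\,\delta\,\chi_{D_i}$. This follows from Lemma
3.1 and Lemma 3.2(c).

(ii) If ${\cal P}w=g$ on $I_i\cup I_{i+1}$ and $w(s_i)=0$, then
$|w|\le Ck_i^{-2}\|g\|_\infty\,\delta$ there. Indeed, (A) and Duhamel's
formula give $|w|\le Ck_i^{-2}\|g\|_\infty$ and
$|\nabla w|\le Ck_i^{-1}\|g\|_\infty$.
\smallskip

{\it Step 2: moving the error away from the zeros of $Z$.} Let $w^{(i)}$
vanish for $t\le s_i$ and solve ${\cal P}w^{(i)}=-{\cal P}Z$ on $I_i$. By
Lemma 3.2(a) and (ii), $\|w^{(i)}(s_{i+1})\|_\infty\le Cr^4k_i^{-2}$. Steer
$w^{(i)}$ to $0$ on $I_{i+1}$ by (i), and let it vanish afterwards. Make
these choices $T$-periodically, and put $z^0=Z+\sum_iw^{(i)}$. At most two
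terms of the sum are nonzero at any time. Thus $z^0$ is $T$-periodic, and (i)
and (ii) give
\[
|z^0-Z|\le Cr^4k^{-2}\delta,\qquad
|{\cal P}z^0|\le Cr^4\delta\,\chi_{D_i}\ \text{ on }\Omega\times I_i.
\tag{3.3}
\]

{\it Step 3: removing the low modes at $t=0$.} Let $H=-k_0^{-2}\Delta$, where
$k_0=r^3$. Fix $\beta\in C_c^\infty((-1,1))$ with $\beta=1$ on $[0,1/2]$. Put
$\beta_0(\xi)=\exp(4\xi)\beta(\xi)$ and $\beta_1(\xi)=\beta_0(\xi)/(\xi-1)$.
Since $Z(0)\in H^2\cap H^1_0$,
\[
\beta_0(H)z^0(0)=\beta_1(H)(H-1)Z(0)+\beta_0(H)(z^0-Z)(0).
\]
By (B), Lemma 3.2(a) and (3.3), this function is bounded by $Cr^4k_0^{-2}$.
By (A), so is
\[
w^0=-\exp(-\vartheta)\,S(4k_0^{-2}-\tau_{-1})\,\beta_0(H)z^0(0).
\]
The solution of ${\cal P}w=0$ with $w(s_{-1})=w^0$ takes at $t=0$ the value
\[
\exp(\vartheta)S(\tau_{-1})w^0=-\beta(H)z^0(0).
\]
On $I_{-1}$, let $w^*$ be this free solution minus the solution given by (i)
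with the same initial value. Then $w^*(s_{-1})=0$ and
$w^*(0)=-\beta(H)z^0(0)$. On $I_0$, steer $w^*$ to $0$ by (i). Let $w^*$
vanish on the rest of a period, and extend it periodically.

By (i) and (ii), the periodic function $z=z^0+w^*$ also satisfies (3.3).
Moreover $z(0)=(1-\beta(H))z^0(0)$, so
\[
\langle z(0),X_j\rangle=0\qquad\text{whenever }\lambda_j\le r^6/2.
\tag{3.4}
\]

{\it Step 4: the perturbation.} We have $|z-Z|\le CB^{-2}\delta$. For large
$B$, (3.2) gives $|z|\ge\delta/16$ on every $D_i\times I_i$. Define
$V=-{\cal P}z/z$ on these sets and $V=0$ elsewhere. By (3.3) for $z$,
\[
{\cal P}z+Vz=0,\qquad|V|\le Cr^4.
\]
Now fix $B$ so large that also $B^2>C$ for this last constant. Put
\[
e=V-\kappa,\qquad w=\exp\Big(\kappa t-\int_0^tk^2ds\Big)z.
\]
Then $w$ is periodic and nonzero, and $w_t-\Delta w+ew=0$. By (3.1),
$-C_1r^4\le e<0$ with $C_1=C_1(\Omega,T)$. Given a large $M$, take
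$r=(M/C_1)^{1/4}$. By Weyl's law, at least $c_0M^{3N/4}$ eigenvalues satisfy
$\lambda_j\le r^6/2$. Since $w(0)=z(0)$, (3.4) proves the first assertion.

Let $K\le c_0M^{3N/4}$. If $(u,y)$ solves (1.2), so does $(u,y+w)$. Suppose
finally that $\dim\U\le K$. For $\eta\perp X_1,\dots,X_K$ and $u\in\U$, let
$v$ solve $v_t-\Delta v+ev=u$ with $v(0)=\eta$. The map
$(\eta,u)\mapsto\eta-v(T)\in L^2(\Omega)$ is a compact perturbation of
$(\eta,u)\mapsto\eta$. So it is Fredholm of index $\dim\U-K\le0$. Its kernel
contains $(w(0),0)\ne0$, and hence some $\phi_T\ne0$ is orthogonal to its
range.

Let $\phi$ solve $-\phi_t-\Delta\phi+e\phi=0$ with $\phi(T)=\phi_T$. If (1.2)
has a solution, then testing the equation of $y-y_0$ with $\phi$ gives
$\int_Qey_0\phi\,dxdt=0$. Since $e<0$, this fails for some
$y_0\in C_c^\infty(Q)$. Take $f=\partial_ty_0-\Delta y_0$. \endpf
\bigskip

The second example consists of two potential wells that exchange their
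positions in half a period.
\medskip

{\bf Proof of Theorem 1.3.} Take a small regular hexagon in $\Omega$. Let
$O_i\Subset\Omega$, $i\in{\bf Z}/6{\bf Z}$, be the open balls centred at its
vertices, with radius two thirds of its side. Consecutive balls overlap, and
all other pairs have disjoint closures. For $\Lambda>0$ define a
$T/2$-periodic potential by
\[
V_\Lambda=\Lambda\chi_{\Omega\setminus(O_i\cup O_{i+3})}
\qquad\text{for }(i-1)T/6<t<iT/6.
\]
Let $A_\Lambda$ be the solution operator of
$\psi_t+L_0\psi+V_\Lambda\psi=0$ from time $0$ to time $T/2$. Let $P_i$ be
the Dirichlet semigroup of $L_0$ on $O_i$ at time $T/6$, acting on
$L^2(\Omega)$ by restriction and extension by zero.

Put $O=O_i\cup O_{i+3}$ and
$R_\Lambda=(L_0+1-\lambda_1+\Lambda\chi_{\Omega\setminus O})^{-1}$. Suppose
that $g_\Lambda\rightharpoonup g$ in $L^2(\Omega)$ as $\Lambda\to\infty$. The
energy estimate shows that $R_\Lambda g_\Lambda$ is bounded in
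$H^1_0(\Omega)$ and tends to $0$ in $L^2(\Omega\setminus O)$. Every weak
limit $v$ thus belongs to $H^1_0(O)$ and solves $(L_0+1-\lambda_1)v=g$ in
$O$. By Rellich's theorem the convergence is strong in $L^2$. Hence
$R_\Lambda$ converges in norm to the Dirichlet resolvent on $O$. By the
continuous functional calculus, the semigroups at time $T/6$ converge in norm
to $P_i+P_{i+3}$. Since $P_iP_j=0$ for disjoint balls,
\[
A_\Lambda\to A=(P_3+P_6)(P_2+P_5)(P_1+P_4)=F+G
\]
in norm, where $F=P_3P_2P_1$ and $G=P_6P_5P_4$.

The range of $A$ lies in $L^2(O_6)\oplus L^2(O_3)$. On this space $A$ maps
the first summand into the second by $F$, and the second into the first by
$G$. So $A^2=GF\oplus FG$ there. Let $\pi$ be restriction to $O_1\cap O_6$.
On $L^2(O_6)$ we have $GF=GF\pi$. Hence $GF$ and $FG$ have the same nonzero
eigenvalues, with algebraic multiplicities, as the operator $\pi GF$ on
$L^2(O_1\cap O_6)$.

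Each $P_i$ has a strictly positive kernel on $O_i\times O_i$, and consecutive
balls overlap. Thus $\pi GF$ is compact and has a strictly positive kernel.
By Jentzsch's theorem \cite[Chapter V]{Sch}, its spectral radius is a
positive, algebraically simple eigenvalue. Write it as $\varrho^2$ with
$\varrho>0$. Then $\varrho^2$ has multiplicity two for $A^2$. If
$0\ne\xi\in L^2(O_6)$ and $GF\xi=\varrho^2\xi$, then
$\xi\pm\varrho^{-1}F\xi$ are eigenvectors of $A$ for $\pm\varrho$. So
$-\varrho$ is an algebraically simple eigenvalue of $A$.

For large $\Lambda$, the operator $A_\Lambda$ has exactly one eigenvalue in a
small disc centred at $-\varrho$. It is real, because $A_\Lambda$ is real,
and so it is negative. Adding a suitable constant to $V_\Lambda$ turns this
eigenvalue into $-1$. We obtain a bounded potential $V$ and a solution
$\psi\not\equiv0$ of $\psi_t+L_0\psi+V\psi=0$ with $\psi(t+T/2)=-\psi(t)$.

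Put $e(x,t)=V(x,T-t)$ and $\phi(x,t)=\psi(x,T-t)$. Then
\[
-\phi_t+L_0\phi+e\phi=0,\qquad\phi(0)=\phi(T),\qquad
\int_0^T\phi(\cdot,t)\,dt=0.
\]
Take $f=\phi$. Each equation $y_j'+\lambda_jy_j=f_j$ has a periodic solution,
since $f_j$ has mean zero. By (2.9) these sum to a periodic solution of the
unperturbed equation. If the perturbed equation with a control $u(x)$ had a
periodic solution, testing it with $\phi$ would give
\[
0=\int_Q(f+u)\phi\,dxdt=\int_Q\phi^2dxdt,
\]
which is impossible. \endpf

\section{Local stabilization}

We now assume that the $a^{ij}$ are Lipschitz and that $q>\max\{N,2\}$. We
need the following consequence of known uniqueness theorems.
\medskip

{\bf Lemma 4.1.} {\it If $\phi\in L^2(0,T;H^1_0)$ solves
$-\phi_t+L_0\phi+e\phi=0$ in $Q$ and vanishes almost everywhere on
$\omega\times E$, then $\phi\equiv0$.}
\medskip

{\it Proof of Lemma 4.1:} The H\"older and Sobolev inequalities give
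$\|e\phi\|\le C\|\phi\|_1$ for almost every $t$. Hence
$\phi\in C([0,T];L^2)$, and $\phi_t,L_0\phi\in L^2(\Omega\times(0,T'))$ for
every $T'<T$. Choose $t_*\in E\cap(0,T)$ with $\phi(t_*)=0$ on $\omega$.

We apply the weak unique continuation property of Koch and Tataru, stated
after Theorem 2 of \cite{KT}. It concerns $H^1$ solutions of backward
parabolic equations with Lipschitz leading coefficients and a potential that
is small in $L^1_tL^\infty_x+L^\infty_tL^{N/2}_x$, or in the scale invariant
substitutes given there for $N=1,2$. It says that if $\phi(t_*)$ vanishes on
an open set, then it vanishes near the closure of that set. Since
$q>\max\{N,2\}$, the potential $c+e$ has the required smallness on all small
cylinders. As $\Omega$ is connected, $\phi(t_*)=0$ in $\Omega$.

Uniqueness for the Cauchy problem gives $\phi=0$ for $t\le t_*$. By the
backward uniqueness theorem \cite{LM,BT}, a function with the above
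regularity that satisfies $\|-\phi_t+L_0\phi\|\le C\|\phi\|_1$ and
$\phi(t_*)=0$ also vanishes for $t\ge t_*$. \endpf
\medskip

{\bf Proof of Theorem 1.4.} Fix $n$, and let ${\cal M}$ be the set of all $e$
satisfying (1.3). For $e\in{\cal M}$, let $\Pi_eg\in\U_n$ be the control that
Proposition 2.3 assigns to $g$. The linear maps $\Pi_e$ are uniformly bounded
on $L^2(0,T;H^{-1})$.

Suppose that $e_l\in{\cal M}$ and $e_l\to e$ weakly-$*$. Then
$e\in{\cal M}$, and
\[
\Pi_{e_l}g\to\Pi_eg\qquad\text{for every fixed }g.
\tag{4.1}
\]
Indeed, the corresponding solutions $(u^l,v^l)$ of (2.1) are bounded as in
Proposition 2.3. By the Aubin--Lions lemma, every subsequence has a further
subsequence that converges weakly, with $v^l\to v$ strongly in $L^2(Q)$. As
$q>2$, it follows that $e_lv^l\to ev$ in distributions. The conditions at
$t=0$ and $t=T$ pass to the weak limit. So the limit solves (2.1) for $e$,
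and uniqueness gives (4.1).

We claim that for some $l$,
\[
\sup_{g\in{\bf V}_l,\ \|g\|_{L^2(Q)}\le1}(\Pi_eg,\xi)_{L^2(Q)}
\ge\frac1l\|\xi\|_{L^2(Q)}
\qquad\text{for all }e\in{\cal M},\ \xi\in\U_n.
\tag{4.2}
\]
If not, then for every $l$ the inequality fails for some $e_l$ and some unit
vector $\xi_l$. Along a subsequence, $e_l\to e$ weakly-$*$ and
$\xi_l\to\xi$, where $\xi$ is a unit vector. The spaces ${\bf V}_l$ increase,
so (4.1) gives $(\Pi_eg,\xi)=0$ for all $g\in\bigcup_l{\bf V}_l$. By duality
there is $\phi\in L^2(0,T;H^1_0)$ such that
\[
(\Pi_eg,\xi)_{L^2(Q)}=\int_0^T\langle g,\phi\rangle\,dt
\qquad\text{for all }g\in L^2(0,T;H^{-1}).
\]
Since $\bigcup_l{\bf V}_l$ is dense in $L^2(\omega\times E)$, the function
$\phi$ vanishes on $\omega\times E$. For $\zeta\in C_c^\infty(Q)$ we have
$\Pi_e(\zeta_t+L_0\zeta+e\zeta)=0$, so $-\phi_t+L_0\phi+e\phi=0$. Lemma 4.1
gives $\phi=0$. On the other hand, $(\xi,0)$ solves (2.1) with $g=-\xi$. Thus
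$(\Pi_e(-\xi),\xi)=1$, a contradiction. This proves (4.2).

By (4.2), each map $\Pi_e:{\bf V}_l\to\U_n$ is onto and has a right inverse
of norm at most $l$. Choose $u\in{\bf V}_l$ with
\[
\Pi_eu=\Pi_e(ey_0),\qquad\|u\|_{L^2(Q)}\le l\,\|\Pi_e(ey_0)\|_{L^2(Q)}.
\]
For $g=u-ey_0$, the control in (2.1) is zero. If $v$ is the corresponding
state, then $y=y_0+v$ solves (1.2) with the control $u$. The estimate follows
from Proposition 2.3 and (2.10). Finally, the difference of two solutions
with the same $u$ solves (2.1) with $g=0$ and zero control. It vanishes by
Proposition 2.3. \endpf

\begin{thebibliography}{99}
\bibitem{Lei} L. Lei, Stabilization with finite dimensional controllers for a
periodic parabolic system under perturbations in the system conductivity,
arXiv:0902.4293.
\bibitem{Lei0} L. Lei, Identification of parameters through the approximate
periodic solutions of a parabolic system, arXiv:math/0604424.
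\bibitem{WX} G. Wang and Y. Xu, Equivalent conditions on periodic feedback
stabilization for linear periodic evolution equations, J. Funct. Anal. 266
(2014); arXiv:1305.1711.
\bibitem{BMRR} M. Badra, D. Mitra, M. Ramaswamy and J.-P. Raymond, Local
feedback stabilization of time-periodic evolution equations by finite
dimensional controls, ESAIM Control Optim. Calc. Var. 26 (2020), article 101.
\bibitem{BRS} V. Barbu, S. S. Rodrigues and A. Shirikyan, Internal
exponential stabilization to a nonstationary solution for 3D Navier--Stokes
equations, SIAM J. Control Optim. 49 (2011).
\bibitem{PR} D. Phan and S. S. Rodrigues, Stabilization to trajectories for
parabolic equations, arXiv:1608.02412.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de
la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{LM} J.-L. Lions and B. Malgrange, Sur l'unicit\'e r\'etrograde dans
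les probl\`emes mixtes paraboliques, Math. Scand. 8 (1960), 277--286.
\bibitem{Me} V. Z. Meshkov, On the possible rate of decay at infinity of
solutions of second order partial differential equations, Math. USSR Sbornik
72 (1992), 343--361.
\bibitem{KX} I. Kukavica and Q. Xu, Quantitative decay for linear parabolic
equations, arXiv:2609.30630.
\bibitem{DZZ} T. Duyckaerts, X. Zhang and E. Zuazua, On the optimality of the
observability inequalities for parabolic and hyperbolic systems with
potentials, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008), 1--41.
\bibitem{Kh} A. Y. Khapalov, Controllability of Partial Differential
Equations Governed by Multiplicative Controls, Lecture Notes in Math. 1995,
Springer, 2010.
\bibitem{Lu} A. Lunardi, Analytic Semigroups and Optimal Regularity in
Parabolic Problems, Birkh\"auser, 1995.
\bibitem{IMT} T. Iwabuchi, T. Matsuyama and K. Taniguchi, Boundedness of
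spectral multipliers for Schr\"odinger operators on open sets, Rev. Mat.
Iberoam. 34 (2018), 1277--1322.
\bibitem{BGST} C. Bombach, D. Gallaun, C. Seifert and M. Tautenhahn,
Observability and null-controllability for parabolic equations in
$L_p$-spaces, Math. Control Relat. Fields 13 (2023); arXiv:2005.14503.
\bibitem{Sch} H. H. Schaefer, Banach Lattices and Positive Operators,
Springer, 1974.
\bibitem{KT} H. Koch and D. Tataru, Carleman estimates and unique
continuation for second order parabolic equations with nonsmooth
coefficients, Comm. Partial Differential Equations 34 (2009), 305--366;
arXiv:0704.1349.
\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des
\'equations paraboliques et quelques questions voisines, Arch. Rational Mech.
Anal. 50 (1973), 10--25.
\end{thebibliography}
\end{document}
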